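# The Sharp Threshold for Communication-Efficient Community Detection in Locally Stored Networks with Unknown Layer Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-community multi-layer stochastic block model on $n$ nodes. Each machine stores one layer, perturbed by randomized response with fixed flipping probabilities, and each layer is assortative or disassortative at random. Let $\lambda_l$ be the signal-to-noise ratio of the $l$th perturbed layer. We assume polynomially many layers, each polynomially below its own detection threshold. We prove that communication-efficient community detection has a sharp threshold at $\sum_l\lambda_l^2=1$. Above it, a power method on the debiased squared adjacency matrices achieves weak recovery with $O(n\log^2n)$ bits per machine. Below it, there is a constant $c>0$ such that no protocol in which each machine sends at most $n^{1+c}$ bits about its perturbed layer can beat random guessing, or even detect the communities. The lower bound allows any number of rounds and unlimited computation, and uses no hardness conjecture.

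## 1 Introduction

The layers of a multi-layer network often belong to different owners, who protect their edges and can send only short messages. The layers may share communities but differ in how these communities connect. Summing their adjacency matrices can then cancel the signal. Lei and Lin (2023) avoid the cancellation by summing debiased *squares*.

Guo, Li, Chang and Ma (2023) brought this method to the federated setting. Their algorithm `ppDSC` perturbs each layer by randomized response (RR), squares and debiases it, and averages local eigenspaces in one round. Write $\lambda$ for the signal-to-noise ratio of one perturbed layer. With $s$ layers per machine, their guarantee needs $\lambda\sqrt s\gtrsim\log n$. They ask whether further rounds can weaken this condition.

There are two problems behind this question. The first is how far interaction can lower the requirement when every machine is individually uninformative. The second is whether squaring is the right operation at all. With $L$ layers, the sum of squares accumulates signal at the rate $\lambda\sqrt L$, while the pooled data support the rate $\lambda L$. An interactive protocol might learn the layer types along the way and recover the lost factor $\sqrt L$.

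In this paper, we settle both problems for two communities and one weak layer per machine, under the assumptions of Section 4. The main contributions are as follows.

First, we prove an unconditional lower bound. If $\Gamma=\sum_l\lambda_l^2$ is bounded below one, then every protocol on the perturbed layers with at most $n^{1+c}$ bits per machine fails. Its transcript is asymptotically indistinguishable from one produced by networks without communities.

Second, the constant is exact. If $\Gamma$ has a limit above one, a multi-round version of the squared spectral method succeeds with $O(n\log^2n)$ bits per machine. The communication cost therefore jumps by a polynomial factor at $\Gamma=1$.

Finally, for sparse layers we obtain the exact dependence of the threshold on the privacy budget. The symmetric flipping probabilities, which minimize the upper bound of Guo et al., also optimize the true threshold.

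### 1.1 Related work

The closest work is by Lei, Zhang and Zhu (2024). For centrally stored layers of unknown type, they show that signal accumulates linearly in $L$ when computation is unrestricted. Assuming the low-degree conjecture, they show that polynomial-time algorithms achieve only $\sqrt L$, up to logarithmic factors. We constrain communication instead, and obtain the $\sqrt L$ barrier without a conjecture and with its exact constant. For centralized thresholds with known layer types, see Chatterjee, Nandy and Sadhu (2022) and Gong, Huang and Li (2026).

Communication lower bounds for interactive estimation include those of Braverman et al. (2016) and Dudeja and Hsu (2024). The latter treat tensor PCA and bound a product of sample size, passes and memory. Such a bound weakens continuously as the sample size grows, and does not locate a constant threshold. Simchowitz, El Alaoui and Recht (2018) prove lower bounds for PCA with matrix-vector queries. Feldman and Donoho (2023) find sharp thresholds for particular spectral algorithms on tensors.

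Our proof borrows three ideas. Following the Fourier coefficients of a posterior through a protocol is in the spirit of Kapralov and Krachun (2019). Controlling a covariance process by a trace potential comes from stochastic localization (Eldan, 2013). The random vertex partition in Lemma 1 is a form of color-coding (Alon, Yuster and Zwick, 1995).

### 1.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal deleted, and $A_+$ is the positive part of $A$. Let $N=\binom n2$. For $z\in\mathbb R^N$, the corresponding symmetric matrix with zero diagonal is $[z]$.

For $x\in\{\pm1\}^n$, put $x_S=\prod_{i\in S}x_i$ and $\chi=(x_e)_{|e|=2}\in\mathbb R^N$. The symbols $\mathbb E_x$ and $\|\cdot\|_m$ refer to the uniform measure on the cube. Fourier coefficients are $\hat u(S)=\mathbb E_x[ux_S]$, and $\Pi_j$ is the projection onto degrees at most $j$. The constant $C$ may change between lines.

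### 1.3 Organization

Section 2 gives the model, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. Proofs and auxiliary lemmas are in the Appendix.

## 2 Problem formulation

### 2.1 The model for locally stored networks

The memberships $x\in\{\pm1\}^n$ and the layer signs $s_1,\dots,s_L\in\{\pm1\}$ are independent and uniform. Given these, the edges are independent, with
$$A_{l,ij}\sim\operatorname{Bernoulli}(\rho_l+s_l\beta_lx_ix_j),\qquad i<j .$$
Machine $l$ stores layer $l$. The parameters $\rho_l$ and $\beta_l\ge0$ are known, while $x$ and the signs are hidden. We call this law $\mathbb P$. The null law $\mathbb P_0$ has every $\beta_l=0$.

### 2.2 Randomized response and protocols

RR retains an edge with probability $q>1/2$ and a non-edge with probability $q'>1/2$, and flips the entry otherwise. It is $\epsilon$-edge differentially private when
$$q\le e^\epsilon(1-q'),\qquad q'\le e^\epsilon(1-q)\tag{1}$$
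(Karwa, Krivitsky and Slavković, 2017). Let $\tilde A_l$ be the perturbed layer, and define
$$p_l=(q+q'-1)\rho_l+1-q',\qquad Y_{l,ij}=\frac{\tilde A_{l,ij}-p_l}{\sqrt{p_l(1-p_l)}},\qquad\theta_l=\frac{(q+q'-1)\beta_l}{\sqrt{p_l(1-p_l)}},$$
with $Y_{l,ii}=0$. Given $(x,s_l)$, the density of layer $l$ with respect to the null is $\prod_e(1+s_l\theta_lx_eY_{l,e})$. Put
$$\lambda_l=n\theta_l^2,\qquad\Gamma=\sum_{l=1}^L\lambda_l^2 .$$
The Kesten–Stigum threshold of a single layer is $\lambda_l=1$.

**Definition 1 (Protocol).** At each step, one machine appends a bit to a public transcript. The speaker is determined by the transcript and public randomness. The bit is an arbitrary randomized function of these and of the speaker's perturbed layer. The protocol has *cost* at most $b$ if no machine writes more than $b$ bits.

Messages from a server are free in this model. Every protocol inherits the privacy of RR by post-processing.

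## 3 Multi-round spectral clustering for locally distributed networks

Centering removes the bias of RR, and deleting the diagonal removes the bias of squaring. The algorithm applies the power method to the weighted Lei–Lin statistic
$$\bar M=\sum_l\theta_l^2\operatorname{off}(Y_l^2).$$

**Algorithm 1** (for $\Gamma>1$, with large constants $C_1,C_2$).

1. The server draws a uniform unit vector $v$.
2. The following is repeated $\lceil C_1\log n\rceil$ times. Machine $l$ sends $\theta_l^2\operatorname{off}(Y_l^2)v$, rounded to precision $n^{-C_2}$. The server replaces $v$ by the normalized sum.
3. The server draws independent labels $\hat x_i\in\{\pm1\}$. The mean of $\hat x_i$ is $2\sqrt{(1-1/\Gamma)n}\,v_i$, clipped to $[-1,1]$.

## 4 Theoretical analysis

**Assumption 1 (Perturbed density).** There is a constant $p_0>0$ with $p_0\le p_l\le1-p_0$ for all $l$.

**Assumption 2 (Weak layers).** There is a constant $\alpha\in(0,1]$ with $\max_l\lambda_l\le n^{-\alpha}$, and $L$ is at most polynomial in $n$.

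**Remark 1.** Assumption 1 holds for fixed $q,q'<1$, however sparse the original layers are. It also holds for dense layers without perturbation. For layers of equal strength and bounded $\Gamma$, Assumption 2 covers $L\asymp n^b$ for every fixed $b>0$.

Misclassification rates are measured up to a global change of sign.

**Theorem 1 (Above the threshold).** *Suppose Assumptions 1 and 2 hold and $\Gamma\to\Gamma_0\in(1,\infty)$. Then Algorithm 1 has cost $O(n\log^2n)$, and*
$$\langle v,x\rangle^2/n\to1-1/\Gamma_0\quad\text{in probability}.$$
*With probability tending to one, its misclassification rate is at most $1/(2\Gamma_0)+o(1)$.*

The next theorem is our main result.

**Theorem 2 (Below the threshold).** *Suppose Assumptions 1 and 2 hold and $\limsup\Gamma<1$. For every $a>0$ there is $c=c(\alpha,a)>0$ such that the following hold uniformly over protocols of cost at most $n^{1+c}$.*

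1. *The total variation distance between the laws of the transcript under $\mathbb P$ and $\mathbb P_0$ tends to zero.*
2. *Every unit vector $v$ computed from the transcript satisfies $\mathbb P(\langle v,x\rangle^2>n^a)\to0$.*

*In particular, taking $a<1$, the misclassification rate of every such protocol tends to $1/2$ in probability.*

The exponent $c$ does not depend on how close $\limsup\Gamma$ is to one.

**Corollary 1 (Privacy threshold).** *Fix $\epsilon>0$. Suppose $\max_l\rho_l\to0$, $\max_l\beta_l\le n^{-1/2-\alpha}$ for some $\alpha>0$, and $L$ is at most polynomial in $n$. Suppose also that*
$$4\sinh^2(\epsilon/2)\;n\Big(\sum_l\beta_l^4\Big)^{1/2}\to\kappa<\infty .$$
*If $\kappa>1$, Theorem 1 applies with $q=q'=e^\epsilon/(1+e^\epsilon)$ and $\Gamma_0=\kappa^2$. If $\kappa<1$, Theorem 2 applies for every fixed pair $(q,q')$ satisfying (1).*

**Remark 2 (Effect of interaction).** For layers of equal strength, interaction lowers the requirement to $\lambda\sqrt L>1$. At cost $n^{1+c}$, no number of rounds lowers it further.

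**Remark 3 (Effect of heterogeneity).** Take equal strengths and $L\asymp n^b$ with $0<b\le1$. With pooled data, maximizing $\sum_ls_lx^\top Y_lx$ over $(x,s)$ is consistent when $L\lambda\to\infty$, as in Lei, Zhang and Zhu (2024). Indeed, the signal has order $\sqrt{L\lambda}\sqrt{Ln^3}$, while Hoeffding's inequality bounds the noise by $C\sqrt{Ln^3}$ over all $2^{n+L}$ candidates. So for fixed $\gamma<1$, throughout
$$1/L\ll\lambda\le\gamma/\sqrt L,$$
the perturbed layers determine almost all memberships, but no protocol of cost $n^{1+c}$ detects them.

**Remark 4 (Idea of the proof).** After averaging over its sign, each machine multiplies the posterior by approximately $1+h_l(x)$, where $h_l$ has degrees two and four. The quadratic parts can amplify a large eigenvalue of the posterior covariance, but their total gain is at most $\Gamma+o(1)$, however the messages are ordered. The quartic parts act on fourth moments with the same bound on the gain. When $\Gamma<1$, both moments stay small, and together they bound the information in the transcript.

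## 5 Conclusion

For two communities and one weak perturbed layer per machine, the debiased sum of squares attains the exact threshold among protocols with nearly linear communication.

Several questions remain. Our exponent $c$ is small, and we do not determine the true cost below the threshold. We do not treat $\Gamma\to1$, more communities, or many layers on one machine. The lower bound concerns protocols applied to RR-perturbed layers, so it does not cover other private mechanisms with access to sparse raw data.

# Appendix

## A Main proofs

### A.1 Proof of Theorem 1

Condition on $(x,s)$ and write $Y_l=W_l+s_l\theta_l(xx^\top-I)$. The entries of $W_l$ above the diagonal are independent, centered and bounded, with variance $1+o(1)$.

The terms of $\bar M$ that are linear in the $W_l$ have norm at most $Cn\|\sum_ls_l\theta_l^3W_l\|$. By Lemma 3(b), this is $O_P((\sum_l\lambda_l^3)^{1/2})=o_P(1)$. With $u=x/\sqrt n$, we get, in spectral norm,
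$$\bar M=\Gamma_0uu^\top+X+o_P(1),\qquad X=\sum_l\theta_l^2\operatorname{off}(W_l^2).$$

The entries of $X$ above the diagonal are centered and uncorrelated, with variance $(1+o(1))\Gamma_0/n$ uniformly. Its Gaussian model can therefore be coupled, within $o_P(1)$ in norm, to $\sqrt{\Gamma_0}$ times a normalized GOE matrix. In Lemma 3(e) we have $\sigma\asymp1$, $\sigma_*=O(n^{-1/2})$ and $\bar R=O(n^{-\alpha})$. Parts (e) and (f) give $\|X\|\to2\sqrt{\Gamma_0}$ and, for fixed $t$ near zero,
$$\lambda_{\max}(\bar M+tuu^\top)\to\Gamma_0+t+\frac{\Gamma_0}{\Gamma_0+t}.$$
The left side is convex in $t$. The squared overlap of $u$ with the top eigenvector of $\bar M$ is a subgradient at zero, so it converges to $1-1/\Gamma_0$.

By interlacing, the other eigenvalues have modulus at most $2\sqrt{\Gamma_0}+o_P(1)$, which is less than $\Gamma_0+1$. The initial vector has overlap at least $1/n$ with the top eigenvector with probability $1-o(1)$. Hence $C_1\log n$ iterations suffice. Rounding errors grow at most polynomially, so a large $C_2$ makes them negligible. Each round costs $O(n\log n)$ bits per machine.

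Clipping changes a number $y$ by at most $y^2/4$. Put $r^2=1-1/\Gamma_0$. Up to sign, the conditional mean of $\langle\hat x,x\rangle/n$ is then at least $2r^2-r^2-o_P(1)$. Hoeffding's inequality gives the misclassification bound. ∎

### A.2 Proof of Theorem 2

Fix $\gamma$ with $\limsup\Gamma<\gamma<1$, and $\eta>0$ with $(1+\eta)^2\gamma<1-\eta$. We use the scales
$$K=n^{a_1},\qquad k=\lceil n^{a_2}\rceil,\qquad\delta=n^{-a_3},\qquad\omega=n^{-\alpha/5}.$$
The ratios $a_3/\alpha$, $a_2/a_3$ and $a_1/a_2$ are sufficiently small, and $a_2<a$. Take $c=a_1/2$. Every exponent in an expression $k^{O(1)}$ below is absolute, so these choices do not depend on $\gamma$.

For a function $u$ on the cube, let $u^{(2)}\in\mathbb R^N$ list its Fourier coefficients of degree two. For pairs $e,e'$, vertices $j$ and triples $S$, define
$$M(u)=[u^{(2)}],\quad T(u)_{e,e'}=\hat u(e\cup e')\mathbf 1_{e\cap e'=\emptyset},\quad V(u)_{j,S}=\hat u(S\cup\{j\})\mathbf 1_{j\notin S}.$$
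Each has Frobenius norm at most $C\|\Pi_4u\|_2$.

#### Step 1. The likelihood of the transcript

Fix the public randomness. Pad the protocol with uninformative bits to a fixed polynomial length $J$. Flip each bit independently with probability $1/(nJ)$, enforcing the budget on every resulting history. This changes all joint laws by at most $1/n$ in total variation.

Let $\mathcal A_l$ be the event of Lemma 1 for layer $l$. Let $\mathbb Q$ be $\mathbb P_0$ conditioned on $\bigcap_l\mathcal A_l$. Modify $\mathbb P$ by conditioning layer $l$ on $\mathcal A_l$, given $x$. Both changes are $o(1)$ in total variation. From now on, $\mathbb E$ is expectation under $\mathbb Q$, and $\mathcal F_t$ is generated by the first $t$ bits.

Under $\mathbb Q$, the layers are independent given $\mathcal F_t$. Each has conditional density at most $2(nJ)^{n^{1+c}}\le e^{nK}$ with respect to the null. Only the speaker's conditional law changes at a step. Consequently, conditional expectations of functions of different layers are orthogonal martingales.

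With $\mathcal L_l$ and $D_l$ as in Lemma 1, put
$$f_l^t=\mathbb E[\mathcal L_l\mid\mathcal F_t],\qquad h_l^t=\mathbb E[D_l\mid\mathcal F_t].$$
These are functions of $x$, and $h_l^t$ has only degrees two and four. Lemma 1 gives
$$f_l^t=1+h_l^t+r_l^t,\qquad\|h_l^t\|_2\le C\lambda_lK,\qquad\|r_l^t\|_{10k}\le\lambda_l\omega.\tag{2}$$
Given $x$, the likelihood ratio of the first $t$ bits is
$$F_t(x)=\prod_lf_l^t(x)/f_l^0(x).$$
If some $f_l^0(x)$ vanishes, use $\mathbb Q$ as the modified law for that $x$ and set $F_t(x)=1$. One bit multiplies $F_t(x)$ by at most $nJ$.

#### Step 2. Bounds at the end of the protocol

Write $h_l=h_l^J$. We show that there is a random variable $\Omega\ge0$, with $\mathbb E\Omega\le CK^2n^{-\alpha/2}$, such that for all $u$ and $\varphi$,
$$\sum_l\langle h_l,u\rangle^2\le\Omega\|u\|_2^2,\qquad\sum_l|V(h_l)\varphi|^2\le\Omega|\varphi|^2.\tag{3}$$
We also show that
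$$\mathbb E\Big(\Big\|\sum_lX(h_l)^2\Big\|-\Gamma\Big)_+\to0\qquad\text{for }X\in\{M,T\}.\tag{4}$$

*First bound in (3).* Treat degrees two and four separately. Let $\xi_l\in\mathbb R^d$ be the vector of coefficients of $D_l$ in the chosen degree. Under $\mathbb P_0$ it is centered, with covariance $v_lI$ and $v_l\le C\lambda_l^2/\sqrt d$.

Put $H_{ll'}=\langle\xi_l,\xi_{l'}\rangle\mathbf 1_{l\ne l'}$. Lemma 3(a) gives $\mathbb E_0H_{ll'}^4\le C\lambda_l^4\lambda_{l'}^4$. In $\mathbb E_0\operatorname{tr}H^4$, walks with four distinct indices contribute at most $d(\sum_lv_l)^4\le C/d$. The other walks contribute at most $2\sum_l\mathbb E_0(\sum_{l'}H_{ll'}^2)^2\le C\sum_l\lambda_l^4$. Since $\mathbb Q\le2\mathbb P_0$, we get $\mathbb E\|H\|\le Cn^{-\alpha/2}$.

By conditional independence, the Gram matrix of the vectors $\mathbb E[\xi_l\mid\mathcal F_J]$ has off-diagonal part $\mathbb E[H\mid\mathcal F_J]$. Its diagonal is at most $CK^2n^{-2\alpha}$ by (2). This proves the first bound.

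*Second bound in (3).* Let $y_l\in\mathbb R^N$ list the entries of $Y_l$, and put $S_l=\mathbb E[\operatorname{off}(y_ly_l^\top)\mid\mathcal F_J]$. Then $h_l=\theta_l^2\chi^\top S_l\chi/2$. Lemma 3(c) and the density bound give, for every symmetric $A$,
$$\langle A,S_l\rangle\le C\big(\sqrt{nK}\,|A|+nK\|A\|\big).$$
Write $S_l=S_l'+S_l''$, where $S_l'$ carries the eigenvalues of modulus above one. Let $S_l^{\rm abs}$ be the matrix absolute value of $S_l'$. Choosing $A=\operatorname{sign}(S_l')+S_l''$ gives
$$\operatorname{tr}S_l^{\rm abs}+|S_l''|^2\le CnK.$$
Since $S_l\succeq-CI$, we also have $S_l^{\rm abs}\preceq S_l+CI$.

Put $\bar S=\sum_l\lambda_l^2S_l$. Its mean is superpolynomially small, and $|S_l|\le CnK$. Martingale orthogonality gives $\mathbb E|\bar S|\le Cn^{1-\alpha}K$.

Consider a linear map $\mathcal B$ with two properties: $|\mathcal B(S)|\le C|S|$, and $|\mathcal B(vv^\top)|^2\le v^\top\Phi v$ for all unit $v$, where $\Phi\succeq0$ and $\operatorname{tr}\Phi\le C$. Cauchy–Schwarz gives $|\mathcal B(S_l')|^2\le\operatorname{tr}(S_l^{\rm abs})\operatorname{tr}(S_l^{\rm abs}\Phi)$. Therefore
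$$\sum_l\theta_l^4|\mathcal B(S_l)|^2\le CK(|\bar S|+1)/n.\tag{5}$$
The right side has mean at most $CK^2n^{-\alpha}$.

For unit $\varphi$ and $z$, we apply this to $S\mapsto V(\chi^\top S\chi/2)\varphi$ and to $S\mapsto S^{\rm dis}z$. Here $S^{\rm dis}$ keeps only the entries indexed by disjoint pairs. The first property is immediate. On $vv^\top$, the two maps have coordinates
$$\sum_jv_{ij}\Big(\sum_{e\not\ni j}v_e\varphi_{e\cup j}-\sum_{m\ne i,j}v_{im}\varphi_{ijm}\Big)$$
and
$$v_{ij}\Big(\langle v,z\rangle-\sum_mv_{im}z_{im}-\sum_mv_{jm}z_{jm}+v_{ij}z_{ij}\Big).$$
By Cauchy–Schwarz, each squared norm is at most $C$ times the sum of squares of the distinct linear forms in $v$ that occur inside the brackets. The squared coefficients of these forms sum to at most $C$, which is the second property. The first map now gives the second bound in (3).

*Proof of (4).* We have $M(D_l)=\theta_l^2\operatorname{off}(Y_l^2)$. Also
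$$T(h_l)=\theta_l^2S_l^{\rm dis}+\mathbb E[T_l'\mid\mathcal F_J],$$
where $(T_l')_{ij,i'j'}=\theta_l^2(Y_{l,ii'}Y_{l,jj'}+Y_{l,ij'}Y_{l,ji'})$ for disjoint pairs, and the other entries are zero. By (5), $\mathbb E\|\sum_l(\theta_l^2S_l^{\rm dis})^2\|\to0$.

Orthogonality of monomials gives $\mathbb E_0M(D_l)^2\preceq\lambda_l^2I$ and $\mathbb E_0(T_l')^2\preceq\lambda_l^2I$. On $\mathcal A_l$, both $M(D_l)$ and $T_l'$ have norm at most $C\lambda_l$. For $T_l'$, this holds because $T_l'/\theta_l^2$ differs from the map $[z]\mapsto\operatorname{off}(Y_l[z]Y_l)$ in at most $2n$ bounded entries per row. Conditional Jensen and Lemma 3(d) prove (4).

#### Step 3. Blocks and stopping

Set $t_0=0$. Let $t_{i+1}$ be the first $t>t_i$ at which
$$\Big\|\sum_l(h_l^t-h_l^{t_i})\Big\|_2^2+\sum_l\|h_l^t-h_l^{t_i}\|_2^2\ge\delta,$$
or $J$ if there is none. By (2), the left side stays below $2\delta$ throughout the block. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{t_i}]$ and
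$$d_i=\sum_l(h_l^{t_{i+1}}-h_l^{t_i}),\qquad b_i=\mathbb E_iM(d_i)^2,\qquad b_i'=\mathbb E_iT(d_i)^2.$$
Put $B_i=\sum_{j\le i}b_j$, $B_i'=\sum_{j\le i}b_j'$ and $R=\lceil K^3/\delta\rceil$.

With probability $1-o(1)$, we have $t_R=J$ and, for all $i<R$,
$$\mathbb E_i\Omega\le\omega,\qquad\sum_{j\le i}\mathbb E_j\|d_j\|_2^2\le K^3,\qquad\|B_i\|\le\gamma,\qquad\|B_i'\|\le\gamma.\tag{6}$$
The first bound is Doob's inequality. The second bound and $t_R=J$ follow from Markov's inequality, since the total martingale variance is at most $CK^2$.

For the last two, let $X\in\{M,T\}$ and $U_i=\sum_lX(h_l^{t_i})^2$. Orthogonality gives
$$\mathbb E_i(U_{i+1}-U_i)=\mathbb E_iX(d_i)^2,\qquad\mathbb E_i|U_{i+1}-U_i|^2\le C(\delta^2+K^2n^{-2\alpha}\delta).$$
So $\sum_{i<R}\mathbb E_iX(d_i)^2$ differs from $U_R-U_0$ by a matrix whose mean squared Frobenius norm is $O(R\delta^2)=o(1)$. Now apply conditional Jensen and (4).

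We next define a stopped likelihood. For $t_i\le t\le t_{i+1}$, put
$$\Delta_l^t=f_l^t-f_l^{t_i},\qquad d^t=\sum_l(h_l^t-h_l^{t_i}),\qquad\zeta^t=\sum_l\Delta_l^t/f_l^{t_i}-d^t.$$
Call $x$ *regular* at time $t$ if, at $x$,
$$\max_l|f_l^t-1|\le\omega,\qquad|d^t|\le k^3\sqrt\delta,\qquad\sum_l(\Delta_l^t)^2\le k^6\delta.$$
Use (2), hypercontractivity, and Markov's inequality with exponent $10k$ (or $5k$ for the last sum). For every transcript, the points that are ever irregular have uniform measure at most $e^{-9k}$.

For each $x$, freeze $F_t(x)$ at the first of these times:

- (i) a block start $t_i$ with $F_{t_i}(x)>e^k$;
- (ii) a block start $t_i$ with $x^\top B_ix>K^4$;
- (iii) a time at which $x$ is irregular or $|\zeta^t(x)|>\sqrt\delta$.

Let $G_i$ be the stopped likelihood at time $t_i$. Let $g_i$ equal $G_i$ at points not frozen by time $t_i$, and zero elsewhere. Define
$$Z_i=\mathbb E_xG_i,\qquad\Sigma_i=\mathbb E_x[xx^\top G_i],\qquad\Lambda_i=\mathbb E_x[\chi\chi^\top G_i].$$
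Define $\Sigma_i^\circ$ and $\Lambda_i^\circ$ in the same way from $g_i$.

There is also a *global stop*, checked first at each block start. It freezes all points if (6) fails, if $Z_i>2$, or if $\|\Sigma_i\|>K^5$. From that index on, set $g_i,d_i,b_i,b_i'$ to zero. Then $B=\sum_{i<R}b_i$ and $B'=\sum_{i<R}b_i'$ always have norm at most $\gamma$ and trace at most $CK^3$. For each $x$, the sequence $G_i(x)$ is a martingale starting at one.

#### Step 4. The increments

Let $\zeta_*$ be the maximum of $|\zeta^t|$ over block $i$. If $g_i(x)>0$, Doob's inequality and orthogonality give
$$\mathbb E_i\zeta_*^2\le C\sum_l\mathbb E_i\big[\omega^2(\Delta_l^{t_{i+1}})^2+(r_l^{t_{i+1}}-r_l^{t_i})^2\big].$$
Since $\|g_i\|_{1+1/k}\le C$, Hölder's inequality and (2) yield
$$\mathbb E_i\mathbb E_x[g_i\zeta_*^2]\le C\omega^2.\tag{7}$$

We have $F_t/F_{t_i}=\prod_l(1+\Delta_l^t/f_l^{t_i})$. At regular times up to and including freezing, $|\zeta^t|\le Ck^3\sqrt\delta$, and this product is $1+d^t+\zeta^t+O(k^6\delta)$. Hence, for points regular throughout the block,
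$$|G_{i+1}-G_i|\le Ck^3\sqrt\delta\,g_i,\qquad|G_{i+1}-G_i-g_id_i|\le C(k^3\zeta_*+k^6\delta)g_i.\tag{8}$$
At all points, $G_{i+1}\le2nJG_i$ and $G_{i+1}\le e^{2k}$. The irregular points therefore contribute at most $e^{-k}$ to the estimates below, and $Z_i\le3$ always.

If $0\le g\le e^{2k}$ and $\mathbb E_xg\le3$, Hölder's inequality and hypercontractivity give $\mathbb E_x[gw^2]\le k^{O(1)}\|w\|_2^2$ for $w$ of degree at most eight. By duality,
$$\|\Pi_8(gu)\|_2^2\le k^{O(1)}\mathbb E_x[gu^2]\quad\text{for every }u.\tag{9}$$

Call a random vector or matrix *negligible* if its squared norm has $\mathbb E_i$-expectation at most $k^{O(1)}\delta^2$. Write $\approx$ for equality up to a negligible term. By (7)–(9),
$$\|\Pi_4(G_{i+1}-G_i)\|_2\le k^{O(1)}\sqrt\delta,\qquad\Pi_4(G_{i+1}-G_i)\approx\Pi_4(g_id_i).\tag{10}$$
Summed over all blocks, squares of negligible terms and cubes of these increments have expectation $o(1)$. This remains true after multiplication by $k^{O(1)}$.

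For $\mathcal F_{t_i}$-measurable $u$ and $\varphi$, orthogonality, (3) and (6) give
$$\mathbb E_i\langle d_i,u\rangle^2\le\omega\|\Pi_4u\|_2^2,\qquad\mathbb E_i|V(d_i)\varphi|^2\le\omega|\varphi|^2.\tag{11}$$
In particular $Z_{i+1}-Z_i\approx0$, and so
$$\mathbb E\max_i|Z_i-1|^2\to0.\tag{12}$$

Write $M_i=M(d_i)$ and $T_i=T(d_i)$. For $\mathcal F_{t_i}$-measurable $u$ with $\|\Pi_6u\|_2\le k^{O(1)}$, we claim
$$M(ud_i)\approx\hat u(\emptyset)M_i+M_iM(u)+M(u)M_i+[T_iu^{(2)}].\tag{13}$$
Expand $\widehat{ud_i}(e)=\sum_S\hat d_i(S)\hat u(S\triangle e)$ and group the terms.

- Terms with $S\cap e=\emptyset$ are negligible by the first bound in (11), summed over $e$.
- Terms with $|S|=4$ and $|S\cap e|=1$ are negligible by the second bound. Apply it to $\varphi_j(S')=\hat u(S'\cup j)\mathbf 1_{j\notin S'}$ and sum over $j$.
- The remaining terms give the off-diagonal part of (13). The diagonal of $M_iM(u)$ is negligible by the first bound.

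Let $v$ be an $\mathcal F_{t_i}$-measurable vector or matrix with $|v|\le2$. Then $M(u)M_iv\approx0$ by the first bound in (11). Also $[T_iu^{(2)}]v\approx0$ by the second: for a vector $v$, this product is $V(d_i)\varphi$ with $\varphi(S)=\sum_{j\in S}v_j\hat u(S\setminus j)$. Taking $u=g_i$ gives
$$M(G_{i+1}-G_i)\,v\approx M_i\Sigma_i^\circ v.\tag{14}$$

#### Step 5. Second moments

Apply Lemma 2 to $X_i=M(G_i)=\Sigma_i-Z_iI$, with $\tau=3/\eta$. By (9), at most $k^{O(1)}$ eigenvalues exceed $\tau$. Use (14) and the second part of the lemma with $A=\Sigma_i^\circ\preceq\Sigma_i$. We obtain
$$(1-\eta)\,\mathbb E\operatorname{tr}(X_R-C_\eta\tau I)_+\le(1+\eta)^2\,\mathbb E\sum_i\operatorname{tr}(b_i\Sigma_i)+o(1).$$
Since $b_i$ is $\mathcal F_{t_i}$-measurable and $\Sigma_i$ is a martingale,
$$\mathbb E\sum_i\operatorname{tr}(b_i\Sigma_i)=\mathbb E\operatorname{tr}(B\Sigma_R)\le\gamma\,\mathbb E\operatorname{tr}(X_R-C_\eta\tau I)_++CK^3.$$
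As $(1+\eta)^2\gamma<1-\eta$, the trace term can be absorbed on the left. Hence
$$\mathbb E\|\Sigma_R\|+\mathbb E\operatorname{tr}(B\Sigma_R)\le CK^3.\tag{15}$$

#### Step 6. Fourth moments

Now put $X_i=T(G_i)$. For $v\in\mathbb R^N$, $\psi=\langle v,\chi\rangle$ and any function $w$,
$$M(\psi w)=[T(w)v]+\hat w(\emptyset)[v]+\operatorname{off}\big([v]M(w)+M(w)[v]\big).\tag{16}$$
Taking $w=G_i$ shows that $\|\Lambda_i-X_i\|\le CK^5$.

Let $U(\tau)=\mathbb E\operatorname{tr}(X_R-\tau I)_+$. We prove that
$$U(\sqrt k)\le k^{2/3}.\tag{17}$$
Suppose not. By (9), $U(1)\le k^{C_0}$ for an absolute constant $C_0\ge1$. Put $p=4C_0$, and let $\tau_*$ maximize $\tau^pU(\tau)$ on $[1,\sqrt k]$. With $U_*=U(\tau_*)$, we have
$$\tau_*\ge k^{1/4},\qquad U_*>k^{2/3},\qquad U(\tau_*/y)\le y^pU_*\quad(1\le y\le\tau_*).\tag{18}$$

We apply Lemma 2 with $\tau=\tau_*/C_\eta$. Let $(\sigma_j,v_j)$, $j\le N_i$, be the eigenpairs of $X_i$ with $\sigma_j>\tau$. Then $N_i\le k^{O(1)}$. Put
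$$\psi_j=\langle v_j,\chi\rangle,\qquad z_j=(\psi_jg_i)^{(2)}=\Lambda_i^\circ v_j,\qquad\Xi_i=\sum_jz_jz_j^\top/\sigma_j.$$
We have $\mathbb E_x[\psi_j^2g_i]\le2\sigma_j$, and Lemma 2 gives $\Xi_i\preceq(1+\eta)\Lambda_i$.

Combine (16) for $w=G_{i+1}-G_i$ with (10), (14), and (13) for $u=\psi_jg_i$. This gives
$$[(X_{i+1}-X_i)v_j]\approx[T_iz_j]+M_i[z_j]+[z_j]M_i+E_j,$$
where $|E_j|\le C(\sqrt{\sigma_j}+K^5)|M_i|$. Since $\sigma_j\ge K^{10}$, Lemma 2 yields
$$(1-\eta)U_*\le(1+\eta)^2\mathcal I_1+C(\mathcal I_2+\mathcal I_3)+o(1),\tag{19}$$
with
$$\mathcal I_1=\mathbb E\sum_i\operatorname{tr}(b_i'\Lambda_i),\quad\mathcal I_2=\mathbb E\sum_iN_i\operatorname{tr}b_i,\quad\mathcal I_3=\mathbb E\sum_{i,j}\frac{|b_i^{1/2}[z_j]|^2}{\sigma_j}.$$

*The first term.* As in Step 5, $\mathcal I_1=\mathbb E\operatorname{tr}(B'\Lambda_R)\le\gamma U_*+CK^3\tau_*$.

*The second term.* Convexity gives $N_i\le(2/\tau)\,\mathbb E_i\operatorname{tr}(X_R-\tfrac\tau2I)_+$. By (18), $\mathcal I_2\le CK^3U_*/\tau_*$.

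*The third term.* Put $\nu=k^{-1/8}$ and $P_i=\nu(\nu I+B_i)^{-1}$. Split $[z_j]=(I-P_i)[z_j]+P_i[z_j]$.

On the support of $g_i$, rule (ii) gives $|(I-P_i)x|^2\le x^\top B_ix/\nu\le K^4/\nu$. Also $[z_j]=\mathbb E_x[(xx^\top-I)\psi_jg_i]$. Cauchy–Schwarz and $\|\Sigma_i^\circ\|\le K^5$ therefore give
$$\|(I-P_i)[z_j]\|^2\le CK^9\sigma_j/\nu.$$
So the first part contributes at most $CK^9\mathcal I_2/\nu=o(U_*)$.

For the second part, define $\mathcal W_i\succeq0$ by $z^\top\mathcal W_iz=|b_i^{1/2}P_i[z]|^2$. We must bound $\mathbb E\sum_i\operatorname{tr}(\mathcal W_i\Xi_i)$. Clearly $\|\mathcal W_i\|\le2\operatorname{tr}b_i$. With $B_{-1}=0$,
$$P_ib_iP_i\preceq\nu^2\big((\nu I+B_{i-1})^{-1}-(\nu I+B_i)^{-1}\big),$$
so $\sum_i\mathcal W_i\preceq2\nu I$.

Put $\tau_1=\tau_*k^{-1/(10p)}$ and $H_i=\mathbb E_i(X_R-\tau_1I)_+$. Then $\Xi_i\preceq4\tau_1I+2H_i$. Hence
$$\Xi_i^{1/2}=2\sqrt{\tau_1}\,O_1+\sqrt2\,H_i^{1/2}O_2$$
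for contractions $O_1,O_2$ of rank at most $N_i$. To obtain them, apply the pseudoinverse of the block matrix $(2\sqrt{\tau_1}I,\sqrt2H_i^{1/2})$ to $\Xi_i^{1/2}$. It follows that
$$\operatorname{tr}(\mathcal W_i\Xi_i)\le8\tau_1N_i\|\mathcal W_i\|+4\operatorname{tr}(\mathcal W_iH_i).$$
The matrices $H_i$ form a martingale. By (18), the expected sum is at most
$$C\tau_1\mathcal I_2+8\nu U(\tau_1)\le\big(CK^3k^{-1/(10p)}+8k^{-1/40}\big)U_*=o(U_*).$$

Now (19) gives $U_*\le CK^3\sqrt k$, contradicting (18). This proves (17), and hence
$$\mathbb E\operatorname{tr}(B'\Lambda_R)\le U(\sqrt k)+CK^3\sqrt k\le2k^{2/3}.\tag{20}$$

#### Step 7. Entropy and conclusion

For any function $w$ on the cube,
$$\sum_{|A|=j}(\partial_Aw)^2=\sum_{S,S'}\binom{|S\cap S'|}{j}\hat w(S)\hat w(S')x_{S\triangle S'}.$$
For the quadratic part of $d_i$, use $\mathbf 1_{m\ge1}=m-\binom m2$, valid for $m\le2$. For the quartic part, use $\mathbf 1_{m\ge2}=\binom m2-2\binom m3+3\binom m4$, valid for $m\le4$. Dropping the negative sums of squares gives
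$$d_i^2\le2|M_ix|^2+2|T_i\chi|^2+6\|d_i\|_2^2+2w_i.$$
Here $w_i$ consists of the pairs of quadratic terms with $S\cap S'=\emptyset$ and the pairs of quartic terms with $|S\cap S'|\le1$.

The quantity $\mathbb E_i\mathbb E_x[g_iw_i]$ is a sum of inner products of $\mathbb E_i[\hat d_i\hat d_i^\top]$ and $\mathbb E_i[V(d_i)^\top V(d_i)]$ with matrices of Fourier coefficients of $g_i$. The latter matrices have Frobenius norm at most $k^{O(1)}$ by (9). The former have spectral norm at most $\omega$ by (11), and trace at most $C\delta$. So this quantity is at most $k^{O(1)}\sqrt\omega$, and its sum over blocks is $o(1)$.

Use $y'\log y'\le y\log y+(1+\log y)(y'-y)+(y'-y)^2/y$. Together with (7), (8), (15) and (20), it gives
$$\mathbb E\,\mathbb E_x[G_R\log G_R]\le C\big(\mathbb E\operatorname{tr}(B\Sigma_R)+\mathbb E\operatorname{tr}(B'\Lambda_R)+K^3\big)\le Ck^{2/3}.\tag{21}$$

Let $\tilde{\mathbb P}$ be the law of $x$ and the transcript that has density $G_R$ with respect to the product of the uniform law and $\mathbb Q$. Each kind of stopping is unlikely under $\tilde{\mathbb P}$:

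- Rule (i) has probability $O(k^{-1/3})$, by (21).
- Rule (ii) has probability $O(1/K)$, by (15).
- Rule (iii) has probability $O(R\omega^2/\delta)+o(1)=o(1)$, by (7) and (8).
- A global stop, or $t_R<J$, has $\mathbb Q$-probability $o(1)$. This follows from (6), (12), and Doob's inequality with (15). Since $Z_R\le3$, the same holds under $\tilde{\mathbb P}$.

Outside these events, $G_R=F_J$. Both are probability densities, so $\tilde{\mathbb P}$ is within $o(1)$ of the planted law in total variation.

The transcript has density $Z_R$ under $\tilde{\mathbb P}$, and (12) proves part 1. For part 2, Hoeffding's inequality and $G_R\le e^{2k}$ give
$$\tilde{\mathbb P}(\langle v,x\rangle^2>6k)\le2e^{2k}e^{-3k}\to0,$$
and $6k\le n^a$ for large $n$. All estimates are uniform over protocols, so we may average over the public randomness. For the final statement, take $v=\hat x/\sqrt n$. ∎

### A.3 Proof of Corollary 1

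By (1), $q,q'<1$. Since $p_l\to1-q'$ uniformly, both assumptions hold and
$$\sqrt\Gamma=(1+o(1))\frac{(q+q'-1)^2}{q'(1-q')}\;n\Big(\sum_l\beta_l^4\Big)^{1/2}.$$
Condition (1) says that $(q+q'-1)/(1-q')\le e^\epsilon-1$ and $(q+q'-1)/q'\le1-e^{-\epsilon}$. The product of these bounds is $4\sinh^2(\epsilon/2)$. Both are attained at $q=q'=e^\epsilon/(1+e^\epsilon)$. ∎

## B Auxiliary lemmas

The first lemma concerns one layer, so we drop the index $l$. Put
$$\mathcal L(x,Y)=\frac12\sum_\pm\prod_e(1\pm\theta x_eY_e),\qquad D(x,Y)=\theta^2\sum_{e<e'}x_ex_{e'}Y_eY_{e'}.$$

**Lemma 1 (One layer).** *Suppose Assumptions 1 and 2 hold, $k,K\ge1$, $k^2K\le n^{\alpha/4}$, and $n$ is large. There is an event $\mathcal A\subseteq\{\|Y\|\le C\sqrt n\}$ with the following properties. Its complement has superpolynomially small probability under $\mathbb P_0$ and $\mathbb P$. For every law $\pi$ supported on $\mathcal A$ with $d\pi/d\mathbb P_0\le e^{nK}$,*
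$$\|\mathbb E_\pi D\|_2\le C\lambda K,\qquad\|\mathbb E_\pi(\mathcal L-1-D)\|_{10k}\le\lambda^{6/5}.$$

*Proof.* For an edge set $H$, let $Y_H=\prod_{e\in H}Y_e$, let $\partial H$ be its set of odd-degree vertices, and let $\mathsf v(H)$ count the vertices it touches. Call $H$ *open* if each of its components contains an odd-degree vertex.

The number of sets $H$ with $d$ edges and $\partial H=S$ is at most
$$\frac1{d!}\mathbb E_x\Big[x_S\Big(\sum_ex_e\Big)^d\Big]\le(Cn)^d,\tag{22}$$
by hypercontractivity.

*Open graphs.* Let $\|u\|_2\le1$ and $P(Y)=\sum_Hc_H\hat u(\partial H)Y_H$. The sum is over open graphs with $d\ge1$ edges, and $|c_H|\le1$. We claim that
$$\mathbb E_\pi P^2\le(CnK)^d.\tag{23}$$
Put $m=2\lceil nK/d\rceil$. Then $\mathbb E_\pi P^2\le e^d(\mathbb E_0P^m)^{2/m}$. If $d\ge n$, Lemma 3(a) and (22) bound this by $(Cmn)^d\le(CnK)^d$.

Suppose $d<n$, so that $md\le4nK$. It suffices to treat each value $|\partial H|=2j$ separately, where $1\le j\le d$. By Lemma 3(a), we may replace $Y$ by a standard Gaussian symmetric matrix $W$ with zero diagonal, at a cost $C^d$.

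By Euler's theorem, each $H$ splits into $j$ edge-disjoint trails that pair up $\partial H$. Fix one oriented decomposition. Write $W=(W'+W'')/\sqrt2$ with independent copies $W',W''$. In the monomial of $H$, use $W'$ on the first edge of each trail and $W''$ on the other edges. The conditional expectation of the new monomial given $W$ is $2^{-d/2}W_H$. By Jensen's inequality, this replacement costs at most $2^{d/2}$.

All mixed moments of these Gaussian variables are nonnegative, and $m$ is even. So the $L^m$ norm can only increase if we take absolute values of coefficients and add monomials with nonnegative coefficients. It is therefore enough to bound
$$\frac1{j!}\sum_{\ell_1+\dots+\ell_j=d}\ \sum_{\mathbf a,\mathbf b,\mathbf c\in[n]^j}\Psi(\mathbf a,\mathbf b)\prod_{i=1}^jW'_{a_ic_i}\big((W'')^{\ell_i-1}\big)_{c_ib_i}.$$
Here $\ell_i\ge1$, and the edges $a_ic_i$ are required to be distinct. The tensor $\Psi$ equals $|\hat u(\{a_1,b_1,\dots,a_j,b_j\})|$ on distinct indices and zero elsewhere. Thus $|\Psi|\le\sqrt{(2j)!}\le2^jj!$.

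Given $W''$, the inner sum is multilinear of degree $j$ in $W'$. Its $L^m$ norm is at most
$$m^{j/2}\sqrt{2^jj!}\;|\Psi|\,\|W''\|^{d-j}.$$
By Lemma 3(b), $\|W''\|^{d-j}$ has $L^m$ norm at most $(C(n+md))^{(d-j)/2}$. There are at most $2^d$ choices of the lengths. The total is at most $C^d(mj)^{j/2}(n+md)^{(d-j)/2}\le(CnK)^{d/2}$, which proves (23).

*Even components.* Let $\mathcal U$ be a uniform random subset of $[n]$. Including the empty graph in both sums, define
$$O_\theta=\sum_{H\text{ open, inside }\mathcal U}2^{\mathsf v(H)}\theta^{|H|}Y_Hx_{\partial H},\qquad E_\theta=\sum_{\partial H=\emptyset,\ H\text{ inside }\mathcal U^c}2^{\mathsf v(H)}\theta^{|H|}Y_H.$$
Every graph is uniquely a vertex-disjoint union of an open graph and a graph with all degrees even. Hence
$$\prod_e(1+\theta x_eY_e)=\mathbb E_{\mathcal U}[O_\theta E_\theta].\tag{24}$$

Let $\mathcal A$ be the event that $\|Y\|\le C\sqrt n$ and $\mathbb E_{\mathcal U}(E_{\pm\theta}-1)^2\le\lambda^{5/2}$ for both signs. A nonempty graph with all degrees even has at least three edges. By (22) and Lemma 3(a), $E_{\pm\theta}-1$ has $L^m(\mathbb P_0)$ norm at most $C_m\lambda^{3/2}$ for every fixed $m$. Markov's inequality and Lemma 3(b) show that $\mathbb P_0(\mathcal A^c)$ is superpolynomially small. The planted density $\mathbb E_x\mathcal L$ has bounded second moment by (22), so the same holds under $\mathbb P$.

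*Conclusion.* By (23) and duality, the $d$-edge part of $\mathbb E_\pi O_\theta$ has $L^2$ norm at most $(C\lambda K)^{d/2}$. Its degree in $x$ is at most $2d$, so its $L^{10k}$ norm is at most $(Ck^2\lambda K)^{d/2}$. The even part in $\theta$ of $\mathbb E_{\mathcal U}O_\theta$ is $1+D$ plus terms with $d\ge4$. This gives the first bound.

By Cauchy–Schwarz, the same estimates hold for $\mathbb E_\pi[O_\theta(E_\theta-1)]$ with the extra factor $(\mathbb E_\pi(E_\theta-1)^2)^{1/2}$. The mean of this factor over $\mathcal U$ is at most $\lambda^{5/4}$. So (24) gives
$$\|\mathbb E_\pi(\mathcal L-1-D)\|_{10k}\le C(k^2\lambda K)^2+C\lambda^{5/4}\le\lambda^{6/5}.\qquad∎$$

**Lemma 2 (Large eigenvalues of a martingale).** *For $\eta\in(0,1)$ there is $C_\eta\ge1$ with the following property. Let $X_0=0,X_1,\dots,X_R$ be a bounded martingale of symmetric matrices, with increments $\Delta_i=X_{i+1}-X_i$. Let $\tau\ge1$, and let $(\sigma_j,v_j)$ be the eigenpairs of $X_i$ with $\sigma_j>\tau$. Then*
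$$(1-\eta)\,\mathbb E\operatorname{tr}(X_R-C_\eta\tau I)_+\le\mathbb E\sum_i\Big(\sum_j\frac{|\Delta_iv_j|^2}{\sigma_j}+C_\eta|\Delta_i|^3\Big).$$
*Moreover, if $0\preceq A\preceq X_i+\eta\tau I$, then $\sum_jAv_jv_j^\top A/\sigma_j\preceq(1+\eta)A$.*

*Proof.* Choose $\phi_1$ vanishing on $(-\infty,1]$, with $\phi_1''\in C_c^\infty(1,\infty)$, $0\le\phi_1''(y)\le y^{-2}$ and $\int\phi_1''\ge1-\eta$. Put $\phi(y)=\tau\phi_1(y/\tau)$. For large $C_\eta$, we have $\phi(y)\ge(1-\eta)(y-C_\eta\tau)_+$.

For $y\ge y'$, the divided difference $(\phi'(y)-\phi'(y'))/(y-y')$ vanishes if $y\le\tau$, and is at most $1/y$ otherwise. The second derivative of $t\mapsto\operatorname{tr}\phi(X_i+t\Delta_i)$ at zero is the sum of these divided differences, weighted by the squared entries of $\Delta_i$ in the eigenbasis of $X_i$. Half of it is therefore at most $\sum_j|\Delta_iv_j|^2/\sigma_j$.

Fourier inversion of $\phi''$ and Duhamel's formula bound the third derivative by $C_\eta|\Delta_i|^3$. Apply Taylor's theorem and sum over $i$. The linear terms have mean zero, which gives the first claim.

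For the second claim, let $O$ have columns $v_j/\sqrt{\sigma_j}$. Then $O^\top AO\preceq(1+\eta)I$, so $A^{1/2}OO^\top A^{1/2}\preceq(1+\eta)I$. Multiply by $A^{1/2}$ on both sides. ∎

**Lemma 3 (Known results).**

(a) *Hypercontractivity* (O'Donnell, 2014). A polynomial of degree $d$ in independent uniform signs or Gaussians satisfies $\|P\|_m\le(m-1)^{d/2}\|P\|_2$ for $m\ge2$. Also, a centered bounded variable is dominated in convex order by a multiple of a Gaussian. So for homogeneous multilinear $P$, replacing such independent inputs by standard Gaussians costs at most $C^d$ in $L^m$.

(b) *Norms* (Vershynin, 2018). A symmetric $n\times n$ matrix with independent centered entries of bounded sub-Gaussian norm has spectral norm at most $C(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$.

(c) *Hanson–Wright* (Rudelson and Vershynin, 2013). If $y$ has independent, centered, bounded coordinates and $A$ has zero diagonal, then $|y^\top Ay|\le C(\sqrt t\,|A|+t\|A\|)$ with probability at least $1-2e^{-t}$.

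(d) *Matrix Chernoff* (Tropp, 2012). For independent $d\times d$ matrices with $0\preceq X_l\preceq rI$ and $\|\sum_l\mathbb EX_l\|\le\mu$,
$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge\mu+t\Big)\le d\exp\Big(-\frac{t^2}{2r(\mu+t)}\Big).$$

(e) *Universality* (Brailovskaya and van Handel, 2024, Section 2.2.1). Let $X$ be a deterministic symmetric $n\times n$ matrix plus a sum of independent centered symmetric matrices $X_l$. Let $G$ be Gaussian with the same mean and covariance. Put
$$\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|,\quad\sigma_*^2=\sup_{|v|=|w|=1}\operatorname{Var}(v^\top Xw),\quad\bar R^2=\mathbb E\max_l\|X_l\|^2.$$
If $\bar R\log^3n\lesssim\sigma$, the expected Hausdorff distance between the spectra of $X$ and $G$ is at most $C(\sigma_*\sqrt{\log n}+\bar R^{1/6}\sigma^{5/6}\log n)$.

(f) *Spiked Wigner matrices* (Féral and Péché, 2007). Let $W$ be a GOE matrix normalized so that $\|W\|\to2$. For a unit vector $u$ and fixed $t>1$, $\lambda_{\max}(W+tuu^\top)\to t+1/t$ in probability.
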